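# Tight Synchronization Without Recovery via Loop Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Many problems in vision, robotics and manifold learning ask for $n$ orthogonal $d\times d$ matrices from noisy relative measurements on a graph. The semidefinite relaxation of the least-squares estimator is often exact in practice. On poorly connected graphs, however, published guarantees require polynomially small noise, and the correct dependence on the graph has remained open. We show that it is given by the *loop resistance* $\mathfrak h$, the inverse energy of the cheapest circle-valued function that winds around a cycle. On every connected graph, the relaxation is tight with high probability under Gaussian noise of level $\sigma$ once $\sigma^2d\,\mathfrak h\log^4(nd)$ is below an absolute constant. If cycles of bounded length span the cycle space, inverse-polylogarithmic noise is therefore tolerated, regardless of the spectral gap and the effective resistances. This includes regimes in which no estimator can recover the relative orientation of distant vertices. We also prove converses. For fixed $d$ and noise of size at most one, our bounds determine on every graph the Gaussian threshold for stable tightness up to polylogarithmic factors, and the adversarial threshold for tightness up to one logarithm.

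## 1 Introduction

Recovering orientations from pairwise comparisons is a basic step in geometric data analysis. It appears as angular synchronization [20], as the alignment of local frames in vector diffusion maps [21], and as rotation averaging in structure from motion and robot mapping [8, 18]. The least-squares problem is nonconvex, but its semidefinite relaxation frequently returns the exact global optimum. This is well understood when all pairs are measured. Graphs recorded by a moving sensor are very different: they are sparse and long, and errors accumulate along them. It is not known how much noise the relaxation tolerates on a general graph.

To answer this question, we regard the measurements as a discrete connection on the graph. A change of local frames does not affect tightness, and it can remove any orientation drift that accumulates along a path. It cannot remove drift that accumulates around a loop. We introduce a graph parameter that measures only the second kind, and we show that it governs the relaxation.

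**Related Works.** On the complete graph, tightness under Gaussian noise was proved for phases by Bandeira, Boumal and Singer [3]. Zhong and Boumal [27] brought it to a near-optimal noise level, and Ling [11] extended their result to orthogonal matrices.

On general graphs, Rosen et al. [18] showed that some positive noise level is tolerated. The explicit conditions we know of use the spectral gap $\lambda_2$ of the graph Laplacian. Eriksson et al. [8] require residuals of order at most $\lambda_2/\deg_{\max}$. McRae and Boumal [16] require the noise matrix to have operator norm below $\lambda_2/(2\sqrt{5dn})$. They report experiments suggesting that conditions of this form are too pessimistic for Gaussian noise, and they leave the adversarial case open.

For a video in which each frame is matched to the next two, the condition of [16] needs $\sigma=O(n^{-5/2})$, and that of [8] needs residuals $O(n^{-2})$. For fixed $d$, we allow $\sigma=c/\log^2n$. Appendix A discusses further work and the origins of our techniques.

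**Contribution.**

**C1.** We define the ***loop resistance*** of a graph. We prove that the electrical current driven across an edge decays exponentially in resistance distance, at a scale set by this parameter.

**C2.** We prove ***tightness on every connected graph*** when the noise is small relative to the loop resistance. The estimator need not be close to the ground truth. For fixed $d$, the same condition gives a benign landscape for the factorization of rank $d+3$.

**C3.** We prove ***converses on every graph of large loop resistance***, for both Gaussian and adversarial noise. For fixed $d$, they match our guarantees up to logarithmic factors.

## 2 Preliminaries

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge3$ vertices and $m$ edges, each with a reference orientation, and $d\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

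**Synchronization and Its Relaxation.** An *edge field* $A$ assigns a $d\times d$ matrix $A_{ij}=A_{ji}^\top$ to each ordered pair of neighbors. We put $\|A\|_2^2=\sum_{ij\in E}\|A_{ij}\|_F^2$ and write $\mathbf I$ for the field of identity matrices. The least-squares estimator minimizes $\sum_{ij\in E}\|A_{ij}-Z_iZ_j^\top\|_F^2$ over $Z\in O(d)^V$. Equivalently, it maximizes $\phi_A(Z)=\sum_{ij\in E}\langle A_{ij},Z_iZ_j^\top\rangle$. Its relaxation is

$$
\max\ \sum_{ij\in E}\langle A_{ij},X_{ij}\rangle\quad\text{subject to}\quad X\succeq0,\quad X_{ii}=I_d. \tag{1}
$$

We call $A$ *tight* if (1) has a unique maximizer and this maximizer is $ZZ^\top$ for some $Z\in O(d)^V$.

**Noise Models.** Fix a ground truth $Z^\star\in O(d)^V$. For $ij\in E$, let $\Xi_{ij}$ be independent matrices with independent standard Gaussian entries, and let

$$
A_{ij}=Z_i^\star\,\mathcal M(\sigma\Xi_{ij})\,Z_j^{\star\top}.
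$$

In the *additive model*, $\mathcal M(X)=I+X$. In the *rotational model*, $\mathcal M(X)=\exp((X-X^\top)/2)$. Both maps are smooth and 1-Lipschitz in Frobenius norm, commute with orthogonal conjugation, and satisfy $\|\mathcal M(X)-I\|\le\|X\|$.

**Frames and Certificates.** A change of frames $Z$ turns $A$ into $A^Z_{ij}=Z_i^\top A_{ij}Z_j$. For an edge field $B$ and $f:V\to\mathbb R^d$, let

$$
(S_Bf)_i=\sum_{j\sim i}B_{ij}(f_i-f_j).
$$

This operator acts columnwise on matrix-valued functions. The graph Laplacian is $L=S_{\mathbf I}$, with energy $\mathcal E(f)=\langle f,Lf\rangle$.

We call $B$ *balanced* if every $\sum_{j\sim i}B_{ij}$ is symmetric. Then $S_B$ is symmetric and annihilates constants, so $\sum_i(S_Bf)_i=0$. A point $Z$ is critical for $\phi_A$ exactly when $A^Z$ is balanced.

**Definition 1 (Certified instance).** Let $0<\varepsilon\le1/2$. We call $A$ **$\varepsilon$-certified** if, for some $Z\in O(d)^V$, the field $B=A^Z$ is balanced and

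$$
\max_{ij\in E}\|B_{ij}-I\|\le\varepsilon,\qquad(1-\varepsilon)L\preceq S_B\preceq(1+\varepsilon)L.
$$

We call $A$ **stably tight** if it is $\frac12$-certified.

Certified instances are tight. Indeed, let $X=YY^\top$ be feasible and put $D_i=Z_i^\top Y_i$. Expanding and using $D_iD_i^\top=I$ gives

$$
\phi_A(Z)-\sum_{ij\in E}\langle A_{ij},X_{ij}\rangle=\tfrac12\langle D,S_BD\rangle\ge\tfrac14\mathcal E(D). \tag{2}
$$

The right side vanishes only if $D$ is constant, in which case $X=ZZ^\top$.

**Forms and Resistance.** A *form* is a real function on ordered pairs of neighbors with $y(j,i)=-y(i,j)$. We identify forms with $\mathbb R^E$, and write $\|y\|_T$ for the norm of the restriction to $T\subseteq E$. A *gradient* is a form $\nabla f(i,j)=f_j-f_i$.

Let $P$ be the orthogonal projection onto gradients. Its kernel consists of the divergence-free forms, and $P\mathbf 1_e$ is the unit electrical flow between the endpoints of $e$. The *effective resistance* is $R(a,b)=\max_f(f_a-f_b)^2/\mathcal E(f)$, over nonconstant real $f$.

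## 3 Loop Resistance and Electrical Localization

The *circulation* of a form around a cycle is the sum of its values along the cycle.

**Definition 2 (Loop resistance).** A **twist** is a form whose circulations are all integers and are not all zero. The **loop resistance** of $G$ is

$$
\mathfrak h=\Big(\min_{y\text{ a twist}}\|y\|^2\Big)^{-1}.
$$

For a tree we set $\mathfrak h=1$.

Twists form a closed set, so the minimum is attained. A twist records the increments of a function $\theta:V\to\mathbb R/\mathbb Z$ that winds around some cycle.

**Proposition 1.** *We have $1\le\mathfrak h\le n$ and $\mathfrak h\le\max\{16,\,2\pi^2\max_{a,b}R(a,b)\}$. If cycles of length at most $k$, with $k\ge3$, span the real cycle space, then $\mathfrak h\le k$.*

**Example 1.** The cycle on $n$ vertices has $\mathfrak h=n$. A box in a grid, of any dimension and aspect ratio, has $\mathfrak h\le4$. A plane graph whose bounded faces have length at most $k$ has $\mathfrak h\le k$. If the clique complex of $G$ has first Betti number zero, then $\mathfrak h\le3$.

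**Example 2.** Join distinct $i,j\in\{1,\dots,n\}$ when $|i-j|\le2$. Triangles span the cycle space, so $\mathfrak h\le3$, whereas $R(1,n)\asymp n$ and $\lambda_2\asymp n^{-2}$. In the additive model, compare a constant ground truth with one that rotates at a uniform rate through a half-turn. The two data laws have Kullback–Leibler divergence $O(1/(n\sigma^2))$. Hence $Z_1^\star Z_n^{\star\top}$ cannot be estimated consistently when $\sigma\gg n^{-1/2}$.

Although $\mathfrak h$ is defined through winding numbers, it controls ordinary electrical flows.

**Proposition 2 (Localization of currents).** *Let $a$ be an endpoint of an edge $e$, and $b$ an endpoint of an edge $e'$. Then*

$$
|P(e,e')|\le C\exp\Big(-\frac{c\,R(a,b)}{\mathfrak h\log n}\Big).
$$

As a consequence, a certificate can be checked on resistance balls of radius $\mathfrak h$ times a polylogarithm, each ball in its own frame. The drift between distant balls never enters.

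## 4 Theoretical Tightness Guarantees

Our main result needs no assumption on degrees, expansion or diameter. All proofs are in Appendix C.

**Theorem 1 (Tightness under random noise).** *Consider either noise model, and let $0<\varepsilon\le1/2$. If*

$$
\sigma^2\,d\,\mathfrak h\,\log^4(nd)\le c\,\varepsilon^2,
$$

*then $A$ is $\varepsilon$-certified, and hence tight, with probability at least $1-(nd)^{-10}$.*

Proposition 1 immediately gives a condition that is easy to check.

**Corollary 1.1 (Short cycles).** *Suppose that cycles of length at most $k$, with $k\ge3$, span the cycle space. If $\sigma\le c/(\sqrt{dk}\,\log^2(nd))$, then $A$ is tight with probability at least $1-(nd)^{-10}$.*

In Example 2, the relaxation thus computes the maximum likelihood estimator at noise levels almost $\sqrt n$ times larger than those at which recovery becomes impossible.

The certificate also controls the low-rank problem that is solved in practice.

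**Corollary 1.2 (Benign landscape).** *Suppose $\sigma^2d^3\mathfrak h\log^4(nd)\le c$. With probability at least $1-(nd)^{-10}$, the following holds for all $p\ge d+3$. If $Y$ is a second-order critical point of*

$$
\max\ \sum_{ij\in E}\langle A_{ij},Y_iY_j^\top\rangle\quad\text{subject to}\quad Y_i\in\mathbb R^{d\times p},\quad Y_iY_i^\top=I_d,
$$

*then $YY^\top=ZZ^\top$, where $Z$ is the least-squares estimator.*

**Sharpness on Every Graph.** The dependence on $\mathfrak h$ is necessary on each individual graph of large loop resistance.

**Theorem 2 (Converse under random noise).** *Consider the additive model, and suppose $\mathfrak h\ge C(d+\log n)$. There is a noise level $0<\sigma\le9/\sqrt{\mathfrak h}$ at which $A$ fails to be stably tight with probability at least $1/100$.*

Let $\sigma_\star(G)$ be the infimum of the levels $\sigma\le1$ at which stable tightness fails with probability at least $1/100$ in the additive model. Set $\sigma_\star(G)=1$ if there is no such level.

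**Corollary 2.1 (The threshold).** *For every connected graph,*

$$
\frac{c}{\sqrt{d\,\mathfrak h}\,\log^2(nd)}\le\sigma_\star(G)\le C\sqrt{\frac{d+\log n}{\mathfrak h}}.
$$

The lower bound is Theorem 1. The upper bound follows from Theorem 2 when that theorem applies, and from $\sigma_\star\le1$ otherwise.

**Adversarial Noise.** The same parameter governs worst-case perturbations. Here the bounds do not depend on $d$, and the converse concerns tightness itself.

**Theorem 3 (Radius of tightness).** *Let $A^\star_{ij}=Z_i^\star Z_j^{\star\top}$ and $0<\varepsilon\le1/2$.*

*(A) Every edge field with $\|A-A^\star\|_2\le c\varepsilon/(\sqrt{\mathfrak h}\log n)$ is $\varepsilon$-certified.*

*(B) If $\mathfrak h\ge80$, some edge field with $\|A-A^\star\|_2\le9/\sqrt{\mathfrak h}$ is not tight.*

Gaussian noise has total norm of order $\sigma d\sqrt m$. For fixed $d$ and up to logarithms, Theorem 1 therefore allows every edge as much noise as Theorem 3 allows the whole graph.

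## 5 Conclusions

In the small-noise regime, the stability of semidefinite synchronization is governed by loop resistance. A small spectral gap or a large effective resistance is no obstacle when loops close locally. The proof bounds the range of electrical currents by a winding-number argument, and then applies matrix concentration in local frames.

**Limitations.** We do not claim that the powers of the logarithm are optimal. Our thresholds concern noise of size at most one, and dense graphs can tolerate more [11, 27]. Theorem 2 concerns stable tightness and does not assert a duality gap. Some qualification of this kind is to be expected, since a single cycle with rotation-valued measurements has no duality gap at any noise level [8]. We do not treat outliers or translation measurements.

## References

[1] E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. *Math. Stat. Learn.*, 2018.

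[2] R. Bacher, P. de la Harpe, T. Nagnibeda. The lattice of integral flows and the lattice of integral cuts on a finite graph. *Bull. Soc. Math. France*, 1997.

[3] A. S. Bandeira, N. Boumal, A. Singer. Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. *Math. Program.*, 2017.

[4] N. Boumal, A. Singer, P.-A. Absil, V. Blondel. Cramér–Rao bounds for synchronization of rotations. *Inf. Inference*, 2014.

[5] L. Carlone, A. Censi. From angular manifolds to the integer lattice: guaranteed orientation estimation with application to pose graph optimization. *IEEE Trans. Robotics*, 2014.

[6] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[7] F. Dörfler, F. Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Trans. Circuits Syst. I*, 2013.

[8] A. Eriksson, C. Olsson, F. Kahl, T.-J. Chin. Rotation averaging and strong duality. *CVPR*, 2018.

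[9] H. Federer, W. Fleming. Normal and integral currents. *Ann. of Math.*, 1960.

[10] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[11] S. Ling. Improved performance guarantees for orthogonal group synchronization via generalized power method. arXiv:2012.00470.

[12] S. Ling. Local geometry determines global landscape in low-rank factorization for synchronization. arXiv:2311.18670.

[13] S. Ling. Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292.

[14] R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[15] A. D. McRae. Benign landscapes for synchronization on spheres via normalized Laplacian matrices. arXiv:2503.18801.

[16] A. D. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.*, 2024.

[17] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

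[18] D. Rosen, L. Carlone, A. S. Bandeira, J. Leonard. SE-Sync: a certifiably correct algorithm for synchronization over the special Euclidean group. *Int. J. Robotics Res.*, 2019.

[19] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. *SODA*, 2018.

[20] A. Singer. Angular synchronization by eigenvectors and semidefinite programming. *Appl. Comput. Harmon. Anal.*, 2011.

[21] A. Singer, H.-T. Wu. Vector diffusion maps and the connection Laplacian. *Comm. Pure Appl. Math.*, 2012.

[22] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[23] K. Uhlenbeck. Connections with $L^p$ bounds on curvature. *Comm. Math. Phys.*, 1982.

[24] H. Wente. An existence theorem for surfaces of constant mean curvature. *J. Math. Anal. Appl.*, 1969.

[25] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 1971.

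[26] D. Wiley, S. Strogatz, M. Girvan. The size of the sync basin. *Chaos*, 2006.

[27] Y. Zhong, N. Boumal. Near-optimal bounds for phase synchronization. *SIAM J. Optim.*, 2018.

## A Extended Related Works

The statistical limits of synchronization have been studied through Cramér–Rao bounds involving the pseudoinverse of the Laplacian [4], and through recovery thresholds on grids [1]. Those works concern estimation accuracy, which Example 2 separates from tightness.

Landscape guarantees in terms of the condition number of a certificate, possibly after diagonal normalization, appear in [12, 13, 15]. In Example 2 that condition number is of order $n^2$ even without noise. Corollary 1.2 instead compares the certificate with $L$, and uses the random tangent directions of [16].

Twisted states are familiar in oscillator networks [26]. Modulo gradients, our twists are the nonzero vectors in the dual of the lattice of integral flows [2]. Closest in spirit is the work of Carlone and Censi [5]. They reduce planar orientation estimation to an integer program over a cycle basis, and relate its ambiguity to the noise accumulated on cycles. They do not analyze (1).

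Several of our arguments adapt classical ideas:

- Inequality (10) is a graph analogue of Wente's inequality [24].
- Averaging over the position of a singularity, as in Lemma 1, goes back to Federer and Fleming [9].
- The proof of Proposition 2 uses Widman's hole-filling iteration [25]. A different, averaged localization bound for electrical flows is proved in [19].
- Balanced fields are discrete Coulomb gauges, and our continuation in the noise level is modeled on Uhlenbeck's continuity argument [23].

## B Mathematical Background

### B.1 Electrical Networks

We use the following standard facts [7, 14].

**(E1)** Effective resistance is a metric. For $a\ne b$, there is $u:V\to[0,R(a,b)]$ with $u_a=0$ and $u_b=R(a,b)$ whose gradient is a unit flow from $a$ to $b$. The sum of $|\nabla u|$ over the edges crossing a generic intermediate level is one. Thus $|\nabla u|\le1$ on every edge. Integrating over levels, the edges with both endpoint values in an interval of length $s$ carry energy at most $s$.

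**(E2)** Fix a root $o$ and an orthonormal basis $(\varphi_k)$ of the real functions vanishing at $o$, for the energy inner product. The Green function $g(i,j)=\sum_k\varphi_k(i)\varphi_k(j)$ satisfies $g(i,i)=R(o,i)$. For vector-valued $\mu$,

$$
\|\mu\|_*^2:=\sum_{i,j}g(i,j)\langle\mu_i,\mu_j\rangle=\sup\{\langle\mu,f\rangle^2:f_o=0,\ \mathcal E(f)\le1\}.
$$

**(E3)** Let $o\in U\subseteq V$. The least energy of an extension to $V$ of a function on $U$ is its energy $\mathcal E_U$ in a graph on $U$ with nonnegative edge weights. The Green function of that graph is the restriction of $g$.

### B.2 Gaussian Inequalities

Let $\Gamma,\Gamma'$ be independent standard Gaussian vectors, and let $\Phi$ be the standard normal distribution function.

**(G1)** If $f$ is $\nu$-Lipschitz, then $\mathbb P(f(\Gamma)\ge\mathbb Ef+s)\le e^{-s^2/2\nu^2}$. The open $s$-neighborhood of a set of Gaussian measure $\Phi(x)$ has measure at least $\Phi(x+s)$ [10].

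**(G2)** A standard Gaussian $d\times d$ matrix satisfies $\mathbb P(\|\Xi\|\ge2\sqrt d+s)\le e^{-s^2/2}$ [6].

**(G3)** A Lipschitz map $F$ into a finite-dimensional normed space satisfies the Maurey–Pisier inequality $\mathbb E\|F(\Gamma)-\mathbb EF\|\le\frac\pi2\mathbb E\|DF(\Gamma)[\Gamma']\|$ [17].

**(G4)** If $X=\sum_k\Gamma_kF_k$ with fixed symmetric $q\times q$ matrices $F_k$, then $\mathbb E\|X\|\le(2\|\mathbb EX^2\|\log(2q))^{1/2}$ [22].

**(G5)** Linear maps satisfy $\mathbb E\|\Lambda_1\Lambda_2\Gamma\|^2=\|\Lambda_1\Lambda_2\|_F^2\le\|\Lambda_2\|^2\|\Lambda_1\|_F^2$. In a second-moment bound we may therefore replace $\Lambda_2\Gamma$ by a standard Gaussian vector, at the cost of a factor $\|\Lambda_2\|^2$.

## C Proofs of Results

All statements are invariant under a change of frames, so we assume $Z_i^\star=I$.

### C.1 Auxiliary Lemmas for Theorem 1

**Proof of Proposition 1.** The claims are trivial for trees. Otherwise, the indicator of an edge on a cycle is a twist, so $\mathfrak h\ge1$.

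If cycles of length at most $k$ span the cycle space, every twist $y$ has nonzero integer circulation around one of them. Cauchy–Schwarz gives $\|y\|^2\ge1/k$. One can always take $k=n$.

Finally, suppose $\mathfrak h>16$. Let $y$ be a shortest twist and $\theta:V\to\mathbb R/\mathbb Z$ its primitive. It winds around a cycle in steps smaller than $1/4$, so two of its values $\theta_a,\theta_b$ are at circular distance at least $1/4$. For $f=(\cos2\pi\theta,\sin2\pi\theta)$,

$$
2\le\|f_a-f_b\|^2\le R(a,b)\,\mathcal E(f)\le4\pi^2R(a,b)/\mathfrak h.\qquad\square
$$

For $u,v:V\to\mathbb R$, draw each edge $ij$ as the segment from $(u_i,v_i)$ to $(u_j,v_j)$ in the $(x_1,x_2)$-plane. Let $\chi(x)=\min\{1,\max\{x,0\}\}$, and define the form

$$
\omega_{u,v}(e)=\int_e\chi(x_1)\,dx_2.
$$

Then $\omega_{u,v}(e)=c_e\nabla v(e)$ with $0\le c_e\le1$. We have $c_e=0$ if $u\le0$ at both endpoints, and $c_e=1$ if $u\ge1$ at both.

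**Lemma 1 (Cutting off a gradient).** *Let $T$ be the set of edges whose segments meet the strip $-1<x_1<2$. Suppose $\|\nabla u\|_T^2\le1/\mathfrak h$. There is a form $\beta$ supported on $T$ such that $\omega_{u,v}-\beta$ is a gradient and*

$$
\|\beta\|\le K\|\nabla v\|_T,\qquad K=C\log n.
$$

*Proof.* It suffices to obtain $\|\beta\|\le K/\sqrt{\mathfrak h}$ whenever $\|\nabla v\|_T^2\le1/\mathfrak h$, and then to rescale $v$. If $\|\nabla v\|_T=0$, arbitrarily large rescalings show that $\omega_{u,v}$ is itself a gradient.

*Step 1: an average of forms with integer circulations.* Choose $b_0<\min v$ and $b_1>\max v$. For $p=(a,b)\in\Omega:=(0,1)\times(b_0,b_1)$, define

$$
\theta_p(x)=
\begin{cases}
\dfrac{x_1-a}{2\min\{x_2-b,1\}}&\text{if }|x_1-a|<\min\{x_2-b,1\},\\[2mm]
\frac12\operatorname{sign}(x_1-a)&\text{otherwise.}
\end{cases}
$$

This function takes values in $[-\frac12,\frac12]$. It is locally Lipschitz off the closed downward ray from $p$, and it jumps by one across that ray. We discard a null set of $p$ for which the drawing is not in general position.

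Let $y_p(e)$ be the line integral along $e$ of the pointwise derivative of $\theta_p$. Let $z_p(e)\in\{-1,0,1\}$ be the signed crossing number of $e$ with the ray, positive from left to right. Then $y_p+z_p$ is the gradient of $i\mapsto\theta_p(u_i,v_i)$. In particular, $y_p$ has integer circulations. It is supported on $T$.

A crossing of the line $x_1=a$ at height $x_2$ meets the ray exactly when $b>x_2$. Hence

$$
\int_\Omega z_p(e)\,dp=\int_e(b_1-x_2)\,d\chi(x_1)=\omega_{u,v}(e)+\nabla\big[(b_1-v)\chi(u)\big](e).
$$

Let $\Omega'$ be the set of $p$ for which $y_p$ is not a gradient, and put $\beta=-\int_{\Omega'}y_p\,dp$. Then $\beta$ is supported on $T$, and $\omega_{u,v}-\beta$ is a gradient.

*Step 2: the size of $y_p$.* The derivative of $\theta_p$ is supported on the triangle $|x_1-a|<x_2-b<1$ and the half-strip above it. The half-strip contributes at most $|\nabla u(e)|/2$ to $|y_p(e)|$.

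Let $\kappa_p(e)$ be the contribution of the triangle. The triangle is convex, so $|\kappa_p(e)|\le1$. On the triangle, $\|x-p\|\le\sqrt2$, and the derivative has norm at most $1/\|x-p\|$.

Suppose the segment of $e\in T$ has length $\ell_e$ and its midpoint is at distance $s$ from $p$. Note that $\ell_e\le\sqrt2$. Then $|\kappa_p(e)|\le2\ell_e/s$ for $s\ge\ell_e$, and $\kappa_p(e)=0$ for $s>3$. Therefore

$$
\int_\Omega\kappa_p(e)^2\,dp\le\pi\ell_e^2+8\pi\ell_e^2\log(3/\ell_e).
$$

We have $\sum_{e\in T}\ell_e^2\le2/\mathfrak h$. Edges with $\ell_e<n^{-2}$ contribute at most $Cn^{-2}\log n$ in total, and $\mathfrak h\le n$. It follows that

$$
\int_\Omega\|\kappa_p\|^2\,dp\le\frac{C\log n}{\mathfrak h}. \tag{3}
$$

*Step 3: the energy gap.* For $p\in\Omega'$, the form $y_p$ is a twist. Thus

$$
\frac1{\mathfrak h}\le\|y_p\|^2\le\frac1{2\mathfrak h}+2\|\kappa_p\|^2.
$$

This gives $\|y_p\|^2\le4\|\kappa_p\|^2$, and so $\|y_p\|\le\sqrt{\mathfrak h}\,\|y_p\|^2\le4\sqrt{\mathfrak h}\,\|\kappa_p\|^2$. Integrating over $\Omega'$ and using (3) proves the lemma. $\square$

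**Lemma 2 (Squared Green function).** *In the notation of (E2), suppose $\mu$ is supported on $U=\{i:R(o,i)\le\varrho\}$. Then*

$$
\sum_k\|\varphi_k\mu\|_*^2=\sum_{i,j}g(i,j)^2\langle\mu_i,\mu_j\rangle\le4\varrho\|\mu\|_*^2.
$$

*Proof.* The equality is immediate. For the inequality we may take $\mu$ scalar. Work in the graph on $U$ from (E3), with weights $w_{ij}$. Let $x_i$ be the vector of values at $i$ of an $\mathcal E_U$-orthonormal basis of the functions vanishing at $o$. Then

$$
\langle x_i,x_j\rangle=g(i,j),\qquad\|x_i\|^2\le\varrho,\qquad\sum_{\{i,j\}}w_{ij}(x_i-x_j)(x_i-x_j)^\top=I.
$$

Put $H=\sum_i\mu_ix_ix_i^\top$ and $q_i=\langle x_i,Hx_i\rangle$. We have $q_o=0$ and $q_i-q_j=\langle x_i+x_j,H(x_i-x_j)\rangle$. Hence $\mathcal E_U(q)\le4\varrho\|H\|_F^2$. The sum to be bounded equals

$$
\|H\|_F^2=\langle\mu,q\rangle\le2\sqrt\varrho\,\|\mu\|_*\|H\|_F.\qquad\square
$$

### C.2 Key Lemmas for Theorem 1

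**Proof of Proposition 2.** Since $|P(e,e')|\le1$, we may assume $R(a,b)>1$. Choose $v$ with $\nabla v=P\mathbf 1_e$, and let $u$ be the potential in (E1). Put $\ell=5\mathfrak h$. Let $\mathcal E_k$ be the energy of $v$ on the edges with $u\ge4\ell k$ at both endpoints. Then $\mathcal E_0\le1$.

We apply Lemma 1 to $v$ and $\tilde u=(u-4\ell k-2\ell)/\ell$. The set $T$ consists of the edges whose range of $u$-values meets $(4\ell k+\ell,\,4\ell(k+1))$. By (E1),

$$
\|\nabla\tilde u\|_T^2\le\frac{3\ell+2}{\ell^2}\le\frac1{\mathfrak h},\qquad\|\nabla v\|_T^2\le\mathcal E_k-\mathcal E_{k+1}.
$$

Both $\omega_{\tilde u,v}$ and $\beta$ vanish on $e$, where $u\le1$. The form $\nabla v-\mathbf 1_e$ is orthogonal to the gradient $\omega_{\tilde u,v}-\beta$. Consequently,

$$
\mathcal E_{k+1}\le\langle\nabla v,\omega_{\tilde u,v}\rangle=\langle\nabla v,\beta\rangle\le K(\mathcal E_k-\mathcal E_{k+1}).
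$$

Thus $\mathcal E_k\le(K/(K+1))^k$. Both endpoints of $e'$ have $u\ge R(a,b)-1$, so $P(e,e')^2\le\mathcal E_k$ for $k=\lfloor(R(a,b)-1)/(4\ell)\rfloor$. $\square$

Write $o_e$ for the tail of an edge $e$. The next lemma reduces the certificate to local matrices.

**Lemma 3 (Local test for the certificate).** *There are a radius $1\le\varrho\le C\mathfrak h\log^3(nd)$ and, for each $e\in E$, a set $E_e\subseteq E$ and a function $\psi_e:V\to\mathbb R$ with the following properties. For $\alpha:E_e\to\mathbb R^d$, write $\Psi_e\alpha=\sum_{e'\in E_e}\psi_{e'}\alpha_{e'}$.*

1. *We have $\mathcal E(\Psi_e\alpha)\le2\|\alpha\|^2$. The gradient of $\Psi_e\alpha$ is supported on edges with both endpoints in $\{i:R(o_e,i)\le\varrho\}$.*
2. *For a balanced field $N$, put $M_e[N]=\Psi_e^\top S_N\Psi_e$. For every $f:V\to\mathbb R^d$,*

$$
|\langle f,S_Nf\rangle|\le3\max_e\|M_e[N]\|\;\mathcal E(f).
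$$

*Proof.* Choose $v_e$ with $\nabla v_e=P\mathbf 1_e$, and put $\tau=1/(8nm^2)$. Let $U_e$ be the connected set of vertices reachable from $o_e$ along edges with $|\nabla v_e|\ge\tau$. By Proposition 2, $U_e$ lies within resistance distance $\rho=C\mathfrak h\log^2n$ of $o_e$. We may take $\rho\ge1$.

The form $\nabla v_e$ is an acyclic unit flow between the endpoints of $e$. It is therefore a sum of at most $m$ path flows, all starting at $o_e$ and following its direction. An edge carrying at least $m\tau$ lies on a path of weight at least $\tau$, so both of its endpoints are in $U_e$.

Delete from $G$ the edges with both endpoints in $U_e$. On each component of the remaining graph, let $\psi_e$ be constant and equal to one of the values of $v_e$ there. Then $|\psi_e-v_e|\le nm\tau$, and $\nabla\psi_e$ is supported on edges inside $U_e$.

For $\alpha:E\to\mathbb R^d$, let $\Psi\alpha=\sum_e\psi_e\alpha_e$. Every entry of $\nabla\Psi-P$ is at most $2nm\tau$ in absolute value, so $\|\nabla\Psi-P\|\le1/4$. In particular, $\mathcal E(\Psi\alpha)\le2\|\alpha\|^2$. Moreover, $\nabla\Psi$ is invertible on the space of gradients, with inverse of norm at most $4/3$. Up to a constant, every $f$ thus equals $\Psi\alpha$ with $\|\alpha\|^2\le\frac{16}9\mathcal E(f)$.

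Put $k=\lceil\log_2(md)\rceil$, and define

$$
E_e=\{e':R(o_e,o_{e'})\le2k\rho\},\qquad\varrho=(2k+1)\rho.
$$

Item 1 follows.

For item 2, let $M=\Psi^\top S_N\Psi$. Its $(e,e')$ block vanishes if $U_e\cap U_{e'}=\emptyset$. Indeed, for $x\in\mathbb R^d$ the function $S_N(\psi_{e'}x)$ is supported on $U_{e'}$ and sums to zero, while $\psi_e$ is constant on the connected set $U_{e'}$.

Nonzero blocks therefore have $R(o_e,o_{e'})\le2\rho$. A closed walk of length $2k$ from $e$ through nonzero blocks stays in $E_e$. So $M^{2k}$ and $M_e[N]^{2k}$ have the same $(e,e)$ block, and

$$
\|M\|^{2k}\le\operatorname{tr}M^{2k}\le md\max_e\|M_e[N]\|^{2k}.
$$

Hence $\|M\|\le\sqrt2\max_e\|M_e[N]\|$. Since $\frac{16}9\sqrt2<3$, item 2 follows. $\square$

On balanced fields define

$$
\|N\|_{\rm loc}=\max_{e\in E}\max\{\|M_e[N]\|,\ \|N_e\|\}.
$$

This norm is invariant under conjugating all $N_{ij}$ by one orthogonal matrix. For a scalar field $N_e=a_eI$, item 1 gives

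$$
\|N\|_{\rm loc}\le2\max_e|a_e|. \tag{4}
$$

Let $\mathcal U$ be the set of $A$ for which some $A^Z$ is balanced and satisfies $\|A^Z-\mathbf I\|_{\rm loc}<1/6$. By Lemma 3 and (2), such a $Z$ is unique up to right multiplication by a constant. Define

$$
r(A)=\|A^Z-\mathbf I\|_{\rm loc}\ \text{ on }\mathcal U,\qquad r(A)=1/6\ \text{ elsewhere}.
$$

If $r(A)<\varepsilon/3$, then $A$ is $\varepsilon$-certified.

For $A\in\mathcal U$, let $N^{(e)}=A^Z-\mathbf I$, computed with the normalization $Z_{o_e}=I$. Define the symmetric block-diagonal matrix

$$
F(A)=\bigoplus_{e\in E}\left(M_e[N^{(e)}]\oplus\begin{pmatrix}0&N^{(e)}_e\\N^{(e)\top}_e&0\end{pmatrix}\right).
$$

Its size is at most $m(m+2)d$, and $\|F(A)\|=r(A)$. Each block is expressed in the frame of its own root, which is what keeps its derivative small.

**Lemma 4 (Derivative of the local certificates).** *The set $\mathcal U$ is open, $F$ is smooth on $\mathcal U$, and $r$ is continuous everywhere. Let $A\in\mathcal U$ and $\dot A=\Lambda\Gamma$, where $\Gamma$ is standard Gaussian and $\Lambda$ is a linear map with $\|\Lambda x\|_2\le t\|x\|$. Then $\dot F=DF(A)[\dot A]$ satisfies*

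$$
\|\mathbb E\dot F^2\|\le Ct^2d\varrho.
$$

*Proof. Regularity.* Fix $e$, put $o=o_e$, and normalize $Z_o=I$. For $B=A^Z$ we have $\frac12L\preceq S_B\preceq\frac32L$ and $\|B_{ij}\|\le2$.

By (2), the Hessian of $-\phi_A$ in a tangent direction $(Z_i\xi_i)_i$, with $\xi_i$ skew and $\xi_o=0$, is $\langle\xi,S_B\xi\rangle$. This is positive definite. The implicit function theorem gives a smooth branch of critical points on the slice $Z_o=I$ for nearby data. They are critical on all of $O(d)^V$, since $\phi_A$ is right invariant. Thus $\mathcal U$ is open and $F$ is smooth.

For $s<1/6$, the set $\{r\le s\}$ is closed, by compactness of $O(d)^V$. This gives continuity of $r$ at points outside $\mathcal U$.

*The derivative of the frames.* Write $\dot Z_i=Z_i\xi_i$ and $H_{ij}=Z_i^\top\dot A_{ij}Z_j$. Then

$$
\dot B_{ij}=H_{ij}+B_{ij}\xi_j-\xi_iB_{ij}.
$$

The field $\dot B$ is balanced, so $\sum_i\langle\xi_i,\sum_{j\sim i}\dot B_{ij}\rangle=0$. Since $\xi_i^\top\xi_i=\xi_i\xi_i^\top$, this identity becomes

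$$
\langle\xi,S_B\xi\rangle=\sum_{ij\in E}\langle\xi_i-\xi_j,H_{ij}\rangle.
$$

Put $b_{ij}=H_{ij}+B_{ij}(\xi_j-\xi_i)$. By Cauchy–Schwarz,

$$
\mathcal E(\xi)\le4t^2\|\Gamma\|^2,\qquad\sum_i\sum_{j\sim i}\|b_{ij}\|_F^2\le Ct^2\|\Gamma\|^2. \tag{5}
$$

Both $\xi$ and $b$ are linear in $\Gamma$.

*The edge block.* Since $\xi_o=0$, we have $\dot N^{(e)}_e=b_e$. By (5) and (G5), both $\mathbb E\|b_ex\|^2$ and $\mathbb E\|b_e^\top x\|^2$ are at most $Ct^2d\|x\|^2$.

*The certificate block.* Let $f=\Psi_e\alpha$, and use (E2) with root $o$. Since $S_{\dot B}f$ sums to zero, Lemma 3 gives

$$
\|M_e[\dot B]\alpha\|^2\le2\|S_{\dot B}f\|_*^2.
$$

Decompose

$$
(S_{\dot B}f)_i=\sum_{j\sim i}b_{ij}(f_i-f_j)+\sum_{j\sim i}B_{ij}\xi_i(f_i-f_j)-\xi_i(S_Bf)_i. \tag{6}
$$

We bound the second moment of each term in the norm $\|\cdot\|_*$. By (5) and (G5), at the cost of a factor $Ct^2$, we may replace the $b_{ij}$ by independent standard Gaussian matrices. At the same cost, we may replace $\xi$ by $\sum_k\varphi_k\Gamma_k$, where the $\Gamma_k$ are independent standard Gaussian $d\times d$ matrices.

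Recall that $\nabla f$ is supported inside $U=\{i:R(o,i)\le\varrho\}$. The first term of (6) then has second moment

$$
d\sum_i\sum_{j\sim i}g(i,i)\|f_i-f_j\|^2\le2d\varrho\,\mathcal E(f).
$$

The second term becomes $\sum_k\varphi_kS_B(\Gamma_kf)$, and each $S_B(\Gamma_kf)$ is supported on $U$. By independence and Lemma 2, its second moment is

$$
\mathbb E\sum_k\|\varphi_kS_B(\Gamma_1f)\|_*^2\le4\varrho\,\mathbb E\|S_B(\Gamma_1f)\|_*^2\le9\varrho\,\mathbb E\,\mathcal E(\Gamma_1f)=9d\varrho\,\mathcal E(f).
$$

The third term becomes $\sum_k\varphi_k\Gamma_kS_Bf$. Its second moment is

$$
d\sum_k\|\varphi_kS_Bf\|_*^2\le9d\varrho\,\mathcal E(f).
$$

Hence $\mathbb E\|M_e[\dot B]\alpha\|^2\le Ct^2d\varrho\|\alpha\|^2$. All blocks of $\dot F$ are symmetric, so the lemma follows. $\square$

### C.3 Proof of Theorem 1

For $0\le t\le\sigma$, let $A^t_e=\mathcal M(t\Xi_e)$ and $r_t=r(A^t)$, viewed as functions of $\Xi$. Put

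$$
\nu=C\sigma\sqrt{d\varrho},\qquad\delta=\nu\sqrt{\log(nd)},
$$

where $C\ge1$ is chosen so that the bound of Lemma 4 is at most $\nu^2$. The hypothesis makes $\delta/\varepsilon$ smaller than any prescribed absolute constant.

*Step 1: concentration of $r_t$.* For symmetric matrices $F_k$, Cauchy–Schwarz gives $\|\sum_kx_kF_k\|\le\|x\|\,\|\sum_kF_k^2\|^{1/2}$. By Lemma 4, $r_t$ is therefore locally $\nu$-Lipschitz on the open set $\{r_t<1/6\}$. It is continuous everywhere and equals $1/6$ off that set, so it is globally $\nu$-Lipschitz. By (G1),

$$
\mathbb P(r_t\ge\mathbb Er_t+s)\le e^{-s^2/2\nu^2}. \tag{7}
$$

*Step 2: fluctuations of the certificate.* Let $\zeta$ be the function of $r_t$ that equals one for $r_t\le1/12$, equals zero for $r_t\ge1/8$, and is linear in between. Let $\widetilde F=\zeta F(A^t)$, extended by zero when $A^t\notin\mathcal U$.

The map $\widetilde F$ is Lipschitz in $\Xi$. Almost everywhere its derivative is either zero or $\zeta\dot F+\dot\zeta F$, and $\zeta$ is $24\nu$-Lipschitz. By (G3), (G4) and Lemma 4,

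$$
\mathbb E\|\widetilde F-\mathbb E\widetilde F\|\le C\delta. \tag{8}
$$

*Step 3: the mean.* Conjugating every $\Xi_e$ by the same orthogonal matrix preserves the law of $\Xi$ and the value of $\zeta$. It conjugates every $N^{(e)}_{e'}$ by that matrix. Hence

$$
\mathbb E[\zeta N^{(e)}_{e'}]=a_{e'}I,\qquad a_{e'}=\tfrac1d\,\mathbb E[\zeta\operatorname{tr}N^{(e)}_{e'}].
$$

The scalar $a_{e'}$ does not depend on $e$, because changing the root only conjugates $N$.

Let $e'=ij$, $O=Z_i^\top Z_j$ and $s=\|A^t_{ij}-I\|\le\sigma\|\Xi_{ij}\|$. Then $N_{ij}=(O-I)+Z_i^\top(A^t_{ij}-I)Z_j$, so $\|O-I\|\le r_t+s$. Since $O$ is orthogonal,

$$
\frac{|\operatorname{tr}(O-I)|}{d}=\frac{\|O-I\|_F^2}{2d}\le r_t^2+s^2.
$$

By (G2), $|a_{e'}|\le\mathbb E[\zeta r_t^2]+\mathbb E[s+s^2]\le\frac18\mathbb Er_t+C\sigma\sqrt d$. The blocks of $F$ are linear in the fields $N^{(e)}$, so (4) gives

$$
\|\mathbb E\widetilde F\|\le\tfrac14\mathbb Er_t+C\delta. \tag{9}
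$$

*Step 4: continuation.* Suppose $\mathbb Er_t\le1/24$. By (7), $\mathbb P(r_t>1/12)\le C\nu$. Combining (8) and (9),

$$
\mathbb Er_t\le\mathbb E\|\widetilde F\|+\tfrac16\mathbb P(r_t>1/12)\le\tfrac14\mathbb Er_t+C\delta.
$$

If the constant in the theorem is small enough, this implies $\mathbb Er_t\le\varepsilon/24\le1/48$.

The function $t\mapsto\mathbb Er_t$ is continuous by dominated convergence, and it vanishes at zero. We have shown that it takes no value in $(\varepsilon/24,1/24]$. Hence $\mathbb Er_\sigma\le\varepsilon/24$. Finally, (7) gives

$$
\mathbb P(r_\sigma\ge\varepsilon/3)\le\exp\Big(-\frac{\varepsilon^2}{32\nu^2}\Big)\le(nd)^{-10}.\qquad\square
$$

### C.4 Proof of Corollary 1.2

Apply Theorem 1 with $\varepsilon=1/(5d)$, and change frames by $Z$. By (2), the problem becomes the minimization of $\langle S_B,YY^\top\rangle$.

Let $\Lambda$ be block diagonal, with blocks the symmetric parts of $(S_BYY^\top)_{ii}$. The second-order condition says that $\langle S_B-\Lambda,\dot Y\dot Y^\top\rangle\ge0$ for all tangent $\dot Y$.

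Following [16], take $\dot Y_i=\Gamma-Y_i\Gamma^\top Y_i$, with $\Gamma$ a standard Gaussian $d\times p$ matrix. This direction is tangent because $\dot Y_iY_i^\top$ is skew. Put $t_{ij}=\operatorname{tr}(Y_iY_j^\top)$. The positive semidefinite matrix $\Theta=\mathbb E\dot Y\dot Y^\top$ has blocks

$$
\Theta_{ij}=(p-2)I+t_{ij}Y_iY_j^\top.
$$

Thus $\langle\Lambda,\Theta\rangle=(p+d-2)\langle S_B,YY^\top\rangle$, while

$$
\langle L,\Theta\rangle=2\sum_{ij\in E}(d^2-t_{ij}^2)\le4d\sum_{ij\in E}(d-t_{ij})=2d\,\mathcal E(Y).
$$

The second-order condition therefore implies

$$
(p+d-2)(1-\varepsilon)\,\mathcal E(Y)\le2d(1+\varepsilon)\,\mathcal E(Y).
$$

For $p\ge d+3$ and $\varepsilon<1/(4d+1)$, this forces $Y$ to be constant. In the original frames, $YY^\top=ZZ^\top$. $\square$

### C.5 Key Lemma for Theorems 2 and 3

The *increments* of $Z\in O(d)^V$ are the numbers $\|Z_i-Z_j\|$ for $ij\in E$. Suppose they are all below 2. Join $Z_i$ to $Z_j$ by the arc $s\mapsto\exp(s\log(Z_jZ_i^\top))Z_i$, using the principal logarithm. A cycle $\gamma$ of $G$ then gives a loop in one component of $O(d)$. The fundamental group of that component is $\mathbb Z$ or $\mathbb Z/2$. Let $\operatorname{par}_\gamma(Z)$ be the class of the loop modulo 2.

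This parity is locally constant in $Z$. It is unchanged by transposition and by multiplication by a constant matrix.

**Lemma 5 (Parity).** *If $W$ and $Z$ have increments below 1, then $\operatorname{par}_\gamma(WZ)=\operatorname{par}_\gamma(W)+\operatorname{par}_\gamma(Z)$. If $\mathfrak h\ge80$, there are a cycle $\gamma$ and $W\in O(d)^V$ with*

$$
\operatorname{par}_\gamma(W)=1,\qquad\mathcal E(W)\le8\pi^2/\mathfrak h<1.
$$

*Proof.* Along an edge, the pointwise product of the arcs of $W$ and $Z$ stays at distance less than 2 from its starting point. So does the arc of $WZ$. The set $\{O\in O(d):\|O-I\|<2\}$ is contractible through the logarithm, so the two paths are homotopic with fixed endpoints. Pointwise multiplication of loops in a group adds their classes, which proves the first claim.

For the second, let $y$ be a shortest twist. Its circulation around some cycle $\gamma$ is odd, since otherwise $y/2$ would be a shorter twist. Let $\theta:V\to\mathbb R/\mathbb Z$ be a primitive of $y$, and let $W_i$ rotate the first two coordinates by $2\pi\theta_i$. Then $\mathcal E(W)\le8\pi^2\|y\|^2$. Since $|y(e)|<1/2$, the arc along $e$ turns by exactly $2\pi y(e)$. The loop along $\gamma$ thus makes an odd number of full turns. $\square$

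### C.6 Proof of Theorem 2

Fix $\gamma$ from Lemma 5. Among maps with increments below 2 and parity one, choose $W$ of least energy. It exists because the maps of parity one and energy at most one form a nonempty compact set. Put $\sigma=\mathcal E(W)^{1/2}$, so that $0<\sigma\le9/\sqrt{\mathfrak h}$.

If the constant in the hypothesis is large enough, then $\sigma\le1/8$. By (G2) and a union bound, the event

$$
\mathcal N=\{\max_e\|A_e-I\|\le1/8\}
$$

then also has probability at least $0.995$.

Consider the stably tight fields with $\max_e\|A_e-I\|\le1/4$. Their solutions $Z$ have increments at most $3/4$. Split these fields into two closed sets $\mathcal S_0,\mathcal S_1$ according to $\operatorname{par}_\gamma(Z)$.

*The two sets are separated.* Let $A\in\mathcal S_0$ and $A'\in\mathcal S_1$ have solutions $Z$ and $Z'$. By Lemma 5, $D_i=Z_i^\top Z_i'$ has parity one, so $\mathcal E(D)\ge\sigma^2$. Apply (2) to each field and add the two inequalities:

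$$
\tfrac12\mathcal E(D)\le\sum_{ij\in E}\langle A_{ij}-A'_{ij},\,Z_iZ_j^\top-Z_i'Z_j'^\top\rangle\le\|A-A'\|_2\,\mathcal E(D)^{1/2}.
$$

Here we used $\|Z_iZ_j^\top-Z_i'Z_j'^\top\|_F=\|D_i-D_j\|_F$. Hence $\|A-A'\|_2\ge\sigma/2$.

*Both sets have constant probability.* Suppose that stable tightness fails with probability less than $0.01$. Then $\mathbb P((\mathcal S_0\cup\mathcal S_1)\cap\mathcal N)>0.985$. In particular, $\mathbb P(\mathcal S_k\cap\mathcal N)\ge0.49$ for some $k$.

The change of frames $A_{ij}\mapsto W_iA_{ij}W_j^\top$ preserves stable tightness and replaces $Z$ by $WZ$. By Lemma 5, it maps $\mathcal S_k\cap\mathcal N$ into $\mathcal S_{1-k}$. It also sends the law $\mathbb P$ of $A$ to a Gaussian law $\mathbb P'$ with the same covariance, whose mean is shifted by a distance $\mathcal E(W)^{1/2}=\sigma$. Thus $\mathbb E(d\mathbb P'/d\mathbb P)^2=\exp(1)$, and Cauchy–Schwarz gives

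$$
\mathbb P(\mathcal S_{1-k})\ge\exp(-1)\,\mathbb P'(\mathcal S_{1-k})^2\ge0.088.
$$

*Isoperimetry.* It follows that $\mathbb P(\mathcal S_k)=\Phi(x)$ for some $x\in[-0.03,1.36]$. The open $\sigma/2$-neighborhood of $\mathcal S_k$ misses $\mathcal S_{1-k}$. By (G1), the complement of $\mathcal S_0\cup\mathcal S_1$ has probability at least

$$
\Phi(x+\tfrac12)-\Phi(x)\ge\Phi(1.86)-\Phi(1.36)>0.05.
$$

This contradicts $\mathbb P(\mathcal S_0\cup\mathcal S_1)>0.985$. $\square$

### C.7 Proof of Theorem 3

**Part (A).** Write $\bar u(ij)=(u_i+u_j)/2$. We first show that, for every divergence-free form $J$ and all $u,v:V\to\mathbb R$,

$$
|\langle J,\bar u\nabla v\rangle|\le4K\sqrt{\mathfrak h}\,\|J\|\,\|\nabla u\|\,\|\nabla v\|. \tag{10}
$$

Adding a constant to $u$ changes neither side. We may therefore assume $u\ge0$ and, by scaling, $\|\nabla u\|^2=1/\mathfrak h$. Then $\bar u\nabla v=\sum_{k\ge0}\omega_{u-k,v}$, a finite sum.

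Lemma 1 gives forms $\beta_k$ supported on sets $T_k$. Since $|\nabla u|\le1$, each edge belongs to at most four of these sets. Hence

$$
\Big\|\sum_k\beta_k\Big\|^2\le4K^2\sum_k\|\nabla v\|_{T_k}^2\le16K^2\|\nabla v\|^2.
$$

As $J$ is orthogonal to gradients, (10) follows.

Now let $Z$ be a least-squares solution and $N=A^Z-\mathbf I$. Then $N$ is balanced and $\|N\|_2\le\|A-\mathbf I\|_2$. Let $H_{ij}$ and $J_{ij}$ be the symmetric and skew parts of $N_{ij}$. Balance says that each matrix entry $J^{ab}$ is a divergence-free form. For $f=(f^1,\dots,f^d)$,

$$
\langle f,S_Nf\rangle=\sum_{e\in E}\langle\nabla f(e),H_e\nabla f(e)\rangle-2\sum_{a,b}\langle J^{ab},\bar f^{\,a}\nabla f^b\rangle.
$$

By (10) and Cauchy–Schwarz over $(a,b)$,

$$
|\langle f,S_Nf\rangle|\le(1+8K\sqrt{\mathfrak h})\,\|N\|_2\,\mathcal E(f)\le\varepsilon\,\mathcal E(f).
$$

Also $\max_e\|N_e\|\le\|N\|_2\le\varepsilon$. Thus $A$ is $\varepsilon$-certified.

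**Part (B).** Take $\gamma$ and $W$ from Lemma 5. For $0\le s\le1$, put $A^s_{ij}=(1-s)I+sW_iW_j^\top$. Then

$$
\|A^s-\mathbf I\|_2\le\mathcal E(W)^{1/2}<\min\{1,\,9/\sqrt{\mathfrak h}\}.
$$

Suppose every $A^s$ is tight. Fix a vertex $o$. The least-squares solution $Z^s$ with $Z^s_o=I$ is unique, so it is continuous in $s$ by compactness. Comparing it with the constant map and using the triangle inequality gives $\mathcal E(Z^s)^{1/2}\le2\|A^s-\mathbf I\|_2<2$.

Hence $\operatorname{par}_\gamma(Z^s)$ is defined for all $s$ and does not depend on $s$. But $Z^0$ is constant and has parity zero, whereas $Z^1_i=W_iW_o^\top$ has parity one. So some $A^s$ is not tight. $\square$
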